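# One Example, One Teacher: A Short Proof of the Crowd-Pruning Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a crowd labels a dataset, each member may contribute too few labels to be judged reliably. Dekel and Shamir showed that it still pays to train a classifier on all of the data and discard the teachers who often disagree with it. We give a short, self-contained proof of their main theorem. The proof rests on the fact that one example affects the verdict on only one teacher, which replaces their sandwich of perturbed pruning rules, their analysis of binomial tails, and Le Cam's inequality. The only non-elementary tool is McDiarmid's inequality. We obtain both forms of the theorem, with explicit constants: the one under a smoothness assumption and the one with a data-dependent error term.

## 1 Introduction

Labels gathered from crowdsourcing platforms or click logs come from many teachers of uneven reliability. Often each example is labeled once, and a typical teacher supplies only a few labels. The learner then has neither a ground truth nor a second opinion against which to check a teacher.

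Dekel and Shamir [DS09a] proposed using a classifier, trained on the noisy sample itself, as that second opinion. A teacher is pruned if it disagrees with this classifier on more than a fixed fraction of its examples. Their main theorem [DS09a, Thm. 3] bounds the average error-rate of the surviving teachers by a ratio of two binomial–Poisson expectations, up to terms of order $m^{-1/2}$ on a sample of size $m$. It applies even when the number of labels per teacher stays bounded.

There are three things to overcome in proving it. The classifier depends on the labels it judges, the verdicts on different teachers are dependent, and the number of labels per teacher is binomial rather than Poisson. The original proof has separate machinery for each.

We treat all three with one observation. Give each example a *mark*, recording whether the classifier disagrees with its label. Then adding an example, deleting one, or flipping its mark changes the verdict on at most one teacher. So the cost of exchanging the learned classifier for a fixed one is at most the number of flipped marks. For the fixed classifier, sums over the surviving teachers have bounded differences. Finally, the cost of passing to a Poisson sample size, at which the expressions in the theorem are exact, is at most the number of examples added or deleted. The only other ingredient is that the learned classifier is close to its population counterpart, which we prove in full.

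After a discussion of earlier work, Sec. 2 fixes the model and Sec. 3 states the results. Sec. 4 contains all of the proofs, and Sec. 5 concludes.

### 1.1 Related Work

The theorem is due to [DS09a], as are the ideas of comparing with the population minimizer and applying McDiarmid's inequality [McD89] to the numerator and denominator. We know of no other earlier proof. The two arguments compare as follows.

| Step | In [DS09a] | Here |
|---|---|---|
| Closeness of the two classifiers | Lemma 8, imported from [Ste03, Prop. 33] | Proved from strong convexity |
| Exchanging the classifiers | Lemmas 9 and 10: two perturbed rules, the derivative of a binomial tail, and a chain of Lipschitz estimates | Count the examples near the boundary |
| Poisson limit | Le Cam's inequality | A $\mathrm{Poi}(m)$ variable has variance $m$ |
| Data-dependent form | A further concentration argument and a second sandwich | The same count, with no further step |

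The individual techniques we use are known. In particular, Lemma 3 is not new. Its proof is the stability argument of [BE02, SSSS10] followed by McDiarmid's inequality, a combination that appears in [DD18, Sec. 4]. A stronger excess-risk bound, which takes much more work, was recently given in [NN26]. That classifiers with close scores can disagree only near the boundary is the idea behind the comparison lemmas of [AT07]. Randomizing the sample size is a classical device in occupancy problems (see, e.g., [BG09]). Our contribution is to compare the sets of surviving teachers directly, sample by sample, so that no regularity of the survival probabilities is needed.

Other work on crowds concerns different algorithms or regimes. In [DS09b] the SVM is modified to limit the influence of bad teachers, and in [ABHM17] the learner queries teachers interactively. The method of [KLA18] also rates teachers against a learned model, but its analysis uses fresh samples and a number of labels per teacher that grows logarithmically with the crowd.

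## 2 Setting and Notation

We use the model of [DS09a]. There are $k$ teachers, given by possibly randomized classifiers $h_1,\dots,h_k:\mathcal X\to\{-1,+1\}$. An *example* is a triple $z=(t,\mathbf x,y)$, where $\mathbf x$ is drawn from a fixed distribution on $\mathcal X$, the teacher $t$ is uniform on $\{1,\dots,k\}$ and independent of $\mathbf x$, and $y=h_t(\mathbf x)$. Let $z_i=(t_i,\mathbf x_i,y_i)$, $i\ge1$, be i.i.d. examples. The first $m$ form the training sample, and the rest are used only in the analysis.

A classifier is a vector $\mathbf w$ in a Hilbert space, with score $f(\mathbf w,\mathbf x)=\langle\mathbf w,\phi(\mathbf x)\rangle$, where $\|\phi(\mathbf x)\|\le R$. The loss $\ell$ is convex and $L$-Lipschitz in its first argument, and need not be differentiable. Thus $\ell_z(\mathbf w)=\ell(f(\mathbf w,\mathbf x),y)$ is convex and $LR$-Lipschitz in $\mathbf w$. For $\lambda>0$, let $\mathbf w'$ and $\mathbf w^\star$ be the respective minimizers of

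$$\hat F_\lambda(\mathbf w)=\lambda\|\mathbf w\|^2+\frac1m\sum_{i=1}^m\ell_{z_i}(\mathbf w),\qquad F_\lambda(\mathbf w)=\lambda\|\mathbf w\|^2+\mathbb E_z[\ell_z(\mathbf w)].$$

Fix a threshold $T\in(0,1)$. The *mark* of example $i$ under $\mathbf w$ is $\mathbf 1(y_if(\mathbf w,\mathbf x_i)<0)$. The teachers that survive when $\mathbf w$ judges the first $n$ examples form the set

$$K_n(\mathbf w)=\Big\{t:\sum_{i\le n,\ t_i=t}\big(\mathbf 1(y_if(\mathbf w,\mathbf x_i)<0)-T\big)\le0\Big\}.\tag{1}$$

As in [DS09a], a teacher with no examples survives. Our basic observation can be read off Eq. (1): *example $i$ enters the condition for teacher $t_i$ only.*

The pruning procedure keeps $K=K_m(\mathbf w')$. The error-rate of teacher $t$ relative to $\mathbf w^\star$, and its averages before and after pruning, are

$$\epsilon_t=\Pr\big(h_t(\mathbf x)f(\mathbf w^\star,\mathbf x)<0\big),\qquad\bar\epsilon=\frac1k\sum_{t=1}^k\epsilon_t,\qquad\bar\epsilon_T=\frac1{|K|}\sum_{t\in K}\epsilon_t,$$

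with $\bar\epsilon_T=1$ if $K$ is empty.

Let $P$ be $\epsilon_t$ for a uniformly random $t$, let $N\sim\mathrm{Poi}(m/k)$ be independent of $P$, and let $X_n^p$ denote a binomial variable with parameters $(n,p)$. Put $\pi(p)=\mathbb E_N[\Pr(X_N^p\le NT)]$ and

$$a=\mathbb E_{P,N}\big[\Pr(X_N^P\le NT)\,P\big]=\frac1k\sum_t\pi(\epsilon_t)\epsilon_t,$$

$$b=\mathbb E_{P,N}\big[\Pr(X_N^P\le NT)\big]=\frac1k\sum_t\pi(\epsilon_t).$$

The smoothness assumption of [DS09a] is that the distribution function of $f(\mathbf w^\star,\mathbf x)$ is $l$-Lipschitz on some interval $(-u_0,u_0)$. We need only the following consequence, which holds with $\kappa=\max\{2l,1/u_0\}$:

$$\Pr\big(|f(\mathbf w^\star,\mathbf x)|\le u\big)\le\kappa u\qquad\text{for all }u\ge0.\tag{2}$$

## 3 Results

### 3.1 How Much Pruning Helps

Fix $\delta\in(0,1)$ and define

$$s=\sqrt{\frac{\log(6/\delta)}m},\qquad\gamma=\frac{2LR^2}{\lambda}\,s,\qquad B=\big|\{i\le m:|f(\mathbf w',\mathbf x_i)|\le\gamma\}\big|.$$

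In words, $B$ counts the training examples near the learned decision boundary. It can be computed exactly from the sample.

**Theorem 1** *We have $\bar\epsilon=\mathbb E_P[P]$. For each of the two choices of $r$ below, it holds with probability at least $1-\delta$ that*

$$\bar\epsilon_T\le\frac{\mathbb E_{P,N}[\Pr(X_N^P\le NT)\,P]+r}{\mathbb E_{P,N}[\Pr(X_N^P\le NT)]-r}\tag{3}$$

*whenever the denominator is positive.*

*(i) With no smoothness assumption, $r=\hat r:=(B+3ms)/k$.*

*(ii) Under Eq. (2),*

$$r=r(m,\delta):=\frac{4m}k\left(1+\frac{\kappa LR^2}\lambda\right)\sqrt{\frac{\log(6/\delta)}m}.$$

The theorem holds for all $m$ and $k$. When $m/k=\Theta(1)$, part (ii) gives $r(m,\delta)=O(\sqrt{\log(6/\delta)/m})$, which is [DS09a, Thm. 3]. Part (i) is the alternative offered in that theorem, in which a quantity obtained from the sample replaces the smoothness assumption. Positivity of the denominator is implicit in the original statement. Since $b\ge\Pr(N=0)=e^{-m/k}$, it holds as soon as $r<e^{-m/k}$.

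### 3.2 Pruning Is Safe

Dekel and Shamir use their lemma on binomial tails once more, to show that pruning never does much harm [DS09a, Thm. 5]. It can be dispensed with there as well.

**Corollary 2** *Whenever Eq. (3) holds with $0\le r<b$, we have $\bar\epsilon_T\le\bar\epsilon+2r/(b-r)$.*

## 4 Proofs of Results from Sec. 3

McDiarmid's inequality [McD89] states that if $Z$ is a function of $m$ independent variables, and replacing any one of them changes $Z$ by at most $d$, then $\Pr(Z>\mathbb EZ+u)\le\exp(-2u^2/(md^2))$ for all $u>0$. We always take $u=dms$. Since $e^{-2ms^2}=(\delta/6)^2\le\delta/4$,

$$Z\le\mathbb EZ+dms\qquad\text{with probability at least }1-\delta/4.\tag{4}$$

Note also that $s\ge1/\sqrt m$. We prove one lemma about the classifier and one about the teachers, and then the theorem.

**Lemma 3** *With probability at least $1-\delta/4$, $\ \|\mathbf w'-\mathbf w^\star\|\le2LRs/\lambda$.*

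**Proof:** If $\Psi$ is $\lambda\|\cdot\|^2$ plus a convex function and $\mathbf u$ minimizes $\Psi$, then by strong convexity

$$\lambda\|\mathbf v-\mathbf u\|^2\le\Psi(\mathbf v)-\Psi(\mathbf u)\qquad\text{for all }\mathbf v.\tag{5}$$

Replace one training example $z_i$ by any $\tilde z$, and let $\mathbf w''$ be the new minimizer. Adding Eq. (5) for the old and the new empirical objectives, the shared terms cancel:

$$2\lambda\|\mathbf w''-\mathbf w'\|^2\le\frac{\ell_{z_i}(\mathbf w'')-\ell_{z_i}(\mathbf w')+\ell_{\tilde z}(\mathbf w')-\ell_{\tilde z}(\mathbf w'')}m\le\frac{2LR}m\|\mathbf w''-\mathbf w'\|.$$

Hence $\|\mathbf w''-\mathbf w'\|\le d:=LR/(\lambda m)$, and $Z=\|\mathbf w'-\mathbf w^\star\|$ has differences bounded by $d$.

Now let $\tilde z$ be a fresh random example. Then $\mathbf w''$ is distributed as $\mathbf w'$ and is independent of $z_i$, so

$$\mathbb EF_\lambda(\mathbf w')=\lambda\mathbb E\|\mathbf w'\|^2+\mathbb E\ell_{z_i}(\mathbf w'').$$

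(These expectations are finite, as comparison with $\mathbf 0$ gives $\|\mathbf w'\|\le LR/\lambda$.) By the optimality of $\mathbf w'$ and the symmetry of the sample,

$$F_\lambda(\mathbf w^\star)=\mathbb E\hat F_\lambda(\mathbf w^\star)\ge\mathbb E\hat F_\lambda(\mathbf w')=\lambda\mathbb E\|\mathbf w'\|^2+\mathbb E\ell_{z_i}(\mathbf w').$$

Subtracting and using Eq. (5) for $F_\lambda$, we get

$$\lambda\,\mathbb EZ^2\le\mathbb E[\ell_{z_i}(\mathbf w'')-\ell_{z_i}(\mathbf w')]\le LRd=\lambda md^2.$$

Thus $\mathbb EZ\le d\sqrt m\le dms$, and Eq. (4) gives $Z\le2dms=2LRs/\lambda$. ■

**Lemma 4** *Fix $c_1,\dots,c_k\in[-1,1]$. With probability at least $1-\delta/4$,*

$$\sum_{t\in K_m(\mathbf w^\star)}c_t\le\sum_{t=1}^k\pi(\epsilon_t)c_t+3ms.$$

**Proof:** Let $Z_n=\sum_{t\in K_n(\mathbf w^\star)}c_t$. Each example concerns one teacher, so adding an example changes this sum by at most $1$, and replacing an example changes it by at most $2$.

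Let $M\sim\mathrm{Poi}(m)$ be independent of the examples. Among the first $M$ examples, teacher $t$ has a $\mathrm{Poi}(m/k)$ number. Given that number, their marks under $\mathbf w^\star$ are independent Bernoulli$(\epsilon_t)$ variables. Hence $\Pr(t\in K_M(\mathbf w^\star))=\pi(\epsilon_t)$ exactly. Since $M$ has mean and variance $m$,

$$\mathbb EZ_m\le\mathbb EZ_M+\mathbb E|M-m|\le\sum_t\pi(\epsilon_t)c_t+\sqrt m.$$

Apply Eq. (4) to $Z_m$ with $d=2$, and use $\sqrt m\le ms$. ■

**Proof of Thm. 1:** The identity $\bar\epsilon=\mathbb E_P[P]$ holds by the definition of $P$. Apply Lemma 3, and apply Lemma 4 once with $c_t=\epsilon_t$ and once with $c_t=-1$. With probability at least $1-3\delta/4$ all three conclusions hold, and we work on this event.

By Cauchy–Schwarz, $|f(\mathbf w',\mathbf x)-f(\mathbf w^\star,\mathbf x)|\le\gamma$ for every $\mathbf x$. An example with $|f(\mathbf w',\mathbf x_i)|>\gamma$ therefore has the same mark under both classifiers. At most $B$ marks differ, so $K$ and $K_m(\mathbf w^\star)$ differ in at most $B$ teachers. Consequently,

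$$\sum_{t\in K}\epsilon_t\le ka+3ms+B=k(a+\hat r),\qquad|K|\ge kb-3ms-B=k(b-\hat r).$$

For any $r$ with $\hat r\le r<b$, it follows that $K$ is nonempty and $\bar\epsilon_T\le(a+r)/(b-r)$. This proves (i).

On the same event, $B\le B^\star:=|\{i\le m:|f(\mathbf w^\star,\mathbf x_i)|\le2\gamma\}|$. Under Eq. (2) we have $\mathbb EB^\star\le2\kappa\gamma m$. By Eq. (4) with $d=1$, $B^\star\le2\kappa\gamma m+ms$ outside a further event of probability at most $\delta/4$. Then $\hat r\le(2\kappa\gamma m+4ms)/k=r(m,\delta)$, which proves (ii). ■

**Remark.** The empirical quantity in [DS09a] counts borderline teachers rather than borderline examples, and part (i) holds in that form too. Let $K^+\subseteq K^-$ be the survivors when the marks are $\mathbf 1(y_if(\mathbf w',\mathbf x_i)<\gamma)$ and $\mathbf 1(y_if(\mathbf w',\mathbf x_i)<-\gamma)$, respectively. On the event above, both $K$ and $K_m(\mathbf w^\star)$ lie between these two sets, so $B$ may be replaced by $|K^-\setminus K^+|$.

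**Proof of Corollary 2:** Realizing $X_n^p$ as the number of $n$ independent uniform variables on $[0,1]$ that fall below $p$ shows that $\pi$ is nonincreasing. Hence

$$a-\bar\epsilon b=\frac1k\sum_t(\epsilon_t-\bar\epsilon)\big(\pi(\epsilon_t)-\pi(\bar\epsilon)\big)\le0,$$

and therefore

$$\frac{a+r}{b-r}\le\bar\epsilon+\frac{(1+\bar\epsilon)r}{b-r}\le\bar\epsilon+\frac{2r}{b-r}.\qquad■$$

## 5 Conclusions and Future Research

The crowd-pruning theorem follows from two facts about a single example: replacing it moves the learned classifier by $O(1/m)$, and its mark affects one teacher.

The proof of Thm. 1 never uses the particular form of the threshold test. It applies unchanged to any rule that judges each teacher from that teacher's own marks, with $\pi$ redefined as the survival probability under that rule. It does not cover procedures that alternate between pruning and retraining, because there one mark can reach many teachers through the next classifier. It would be interesting to know whether the number of altered verdicts can be controlled over many such rounds.
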